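\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Saddlepoint Approximation for Streaming Batch Normalization Statistics:\\ A Sharp Burn-In Time for Discrete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online test-time adaptation (TTA) of Batch Normalization (BN) repeatedly blends stored statistics, with weight $\lambda=1-\eta$, with those of a small test batch. In a deep network this recursion is nonlinear. With digital inputs it has no density and violates Cram\'er's condition. We prove that the saddlepoint approximations designed for continuous data nevertheless become valid after
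\[
k\asymp\eta^{-2/3}\log^{1/3}(1/\eta)
\]
batches, long before the $1/\eta$ batches needed to forget the training statistics. From then on, the Lugannani--Rice formula has relative error $O(1/N)$, $N=\min(k,1/\eta)$, down to exponentially small probabilities. With larger constants in the burn-in time, the saddlepoint density gives the mass of boxes of any polynomially small size, and Edgeworth expansions of any order hold over convex sets. The results cover smooth, stable, constant-step recursive M-estimators with bounded nondegenerate noise. A Lie bracket condition replaces Cram\'er's condition. It holds at every initialization for running averages, and at almost every initialization for networks with analytic activations. The burn-in time is sharp, including the logarithm: for every scalar recursion driven by nondegenerate binary data, the approximations fail before a small multiple of it.
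\end{abstract}

\section{Introduction}
Batch Normalization (BN)~\cite{ioffe} standardizes activations by stored means and variances. Under distribution shift, test-time adaptation (TTA) mixes these stored values with statistics of the test data~\cite{lim,mirza}. Kimura~\cite{kimura} proposed studying the adapted statistic through Edgeworth expansions, saddlepoint approximations and one-step M-estimation, with the aim of reliable tail probabilities for small batches. That analysis concerns a single update of a single mean as the sample sizes grow. Its Edgeworth remainder has the same order as the skewness correction, and its saddlepoint statements presuppose a density.

There is a real obstruction to removing these restrictions. Digital inputs take finitely many values, so every activation is discrete. The mean of a sample from a law with $r+1$ atoms has no Edgeworth expansion of order $r$~\cite{df}. For a sum of two lattice means, even the first correction depends on the arithmetic of the sample sizes~\cite{dh}.

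We study the streaming form of adaptation, in which the batch size is fixed and the update is repeated. We show that repetition removes the obstruction, and we determine the order of the time this takes. The main results are saddlepoint approximations with relative error for the resulting nonlinear recursion (Theorem~\ref{thm:saddle}) and a matching lower bound on the burn-in time (Theorem~\ref{thm:sharp}).

The recursion is a constant-step stochastic approximation. Its Gaussian approximation is an active subject~\cite{wang,haque,seo}. For example, Wang et al.~\cite{wang} obtain Wasserstein error $O(\sqrt\eta\log(1/\eta))$ for the rescaled stationary law, along with additive tail bounds. Large deviation results such as~\cite{azizian} identify exponential rates but not prefactors. For linear statistics, it is classical that unequal weights smooth a lattice distribution~\cite{abz,ks}, and Blanchet and Glynn~\cite{bg} give Edgeworth expansions for infinite discounted sums. Rey~\cite{rey} proves regularization of Markov chains under a bracket condition when the noise has an absolutely continuous component. To our knowledge, neither relative-error approximations for the transient nonlinear recursion with discrete noise nor their time of onset were known.

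Two ideas in the proof are borrowed. Deriving saddlepoint formulas from Edgeworth expansions of tilted laws is standard~\cite{daniels,rhhq}. Using iterated commutators to reach fine scales comes from the Solovay--Kitaev argument and from work on groups and their random walks~\cite{ghys,dolgopyat,hough}. We apply it to wave packets propagated by the tilted, time-inhomogeneous chain.

\subsection{Practical Relevance of Theoretical Results}
The period just after a shift is when adaptation matters most, and stationary theory does not describe it. Theorem~\ref{thm:saddle} covers all but a vanishing fraction of this period. It gives the probability of a badly normalized activation up to a factor $1+O(1/N)$, with no continuity correction and no growth of the batch size. Proposition~\ref{prp:networks} shows that the coupling between layers is allowed. Theorem~\ref{thm:sharp} identifies the initial stretch in which quantization of the data cannot be ignored.

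\section{Preliminary}
Let $Y_1,Y_2,\dots$ be i.i.d.\ with an arbitrary law $Q$. Each $Y_k$ is one test batch. Starting from the training statistics $\theta_0\in\R^d$, which we treat as fixed, set
\begin{equation}\label{eq:rec}
\theta_k=f_{Y_k}(\theta_{k-1}),\qquad f_y(x)=x+\eta\,\psi(y,x).
\end{equation}
Each step is a damped one-step M-estimation update with score $\psi$. If $H(y,x)$ denotes the batch statistics computed while the network stores $x$, then $\psi(y,x)=H(y,x)-x$ gives the BN update
\[
\theta_k=\lambda\theta_{k-1}+(1-\lambda)H(Y_k,\theta_{k-1}).
\]
We call this a \emph{running average} when $H$ does not depend on $x$.

Write $h=\E\psi(Y,\cdot)$. We assume the following throughout, for a compact convex set $\Theta$ with $\theta_0$ in its interior.
\begin{enumerate}
\item[(A1)] On a fixed neighborhood of $\Theta$, $\psi(y,\cdot)$ is smooth, and it and each of its derivatives are bounded uniformly in $y$. For small $\eta$, $f_y(\Theta)\subset\Theta$ for all $y$.
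\item[(A2)] For some $a_0>0$, $v\cdot Dh(x)v\le-a_0|v|^2$ on $\Theta$, and $h(\theta^*)=0$ at an interior point $\theta^*$.
\item[(A3)] The covariance matrix of $\psi(Y,\theta^*)$ is positive definite.
\end{enumerate}
Let $\bar\theta(\cdot)$ solve $\bar\theta'=h(\bar\theta)$ with $\bar\theta(0)=\theta_0$. It stays in the interior of $\Theta$ and converges to $\theta^*$.

For vector fields write $[h,V]=DV\,h-Dh\,V$. With $Y,Y'$ independent of law $Q$, define
\begin{equation}\label{eq:brackets}
V_0=\psi(Y,\cdot)-\psi(Y',\cdot),\qquad V_{r+1}=[h,V_r],\qquad\Gamma_r(x)=\E\big[V_r(x)V_r(x)^\top\big].
\end{equation}
An interior point $x$ is \emph{regular} if $\Gamma_r(x)$ is positive definite for every $r\ge0$.

The statistic of interest is $W=g(\theta_k)\in\R^p$, where $g$ is smooth near $\Theta$ and $Dg$ has rank $p$ on $\Theta$. Put
\[
K(t)=\log\E e^{t\cdot W},\qquad N=\min(k,1/\eta),\qquad k_\eta=\eta^{-2/3}\log^{1/3}(1/\eta).
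\]
Let $d\Pb_t=e^{t\cdot W-K(t)}d\Pb$ be the tilted law, and let $Z_t=K''(t)^{-1/2}(W-K'(t))$. The standard normal distribution function and density are $\Phi$ and $\phi$.

\section{Main Results}
In Sections~\ref{sec:edge} and~\ref{sec:saddle} we assume that $\bar\theta(T_0)$ is regular for some $T_0\ge0$, and we consider
\begin{equation}\label{eq:range}
\eta\le\eta_0,\qquad k\ge T_0/\eta+C\,k_\eta .
\end{equation}
The principal case is a regular initialization, for which $T_0=0$. The positive constants $c,C,\eta_0$ depend on the model, on $\theta_0,T_0,g$, and on the integers named in each statement. They do not depend on $\eta$, $k$, $t$ or $x$.

\subsection{Edgeworth Expansion for Streaming BN TTA}\label{sec:edge}
The central estimate shows that the dynamics supply a substitute for Cram\'er's condition, uniformly over exponential tilts.

\begin{proposition}\label{prp:fourier}
For all integers $A,B\ge1$ there are $c,C,\eta_0$ such that, under \eqref{eq:range},
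\[
\big|\E_t e^{i\xi\cdot W}\big|\le\eta^B\qquad\text{whenever }|t|\le c/\eta\text{ and }\eta^{-3/4}\le|\xi|\le\eta^{-A}.
\]
\end{proposition}

\begin{remark}
The burn-in time comes from frequencies of order $1/\eta$, where one step can resonate with a lattice. After $l$ steps the drift has detuned the resonance by about $l\eta$, which damps the characteristic function by $\exp(-c\sum_{l<k}l^2\eta^2)\approx\exp(-c'k^3\eta^2)$. This is a power of $\eta$ once $k\asymp k_\eta$. Much higher frequencies require the higher brackets in \eqref{eq:brackets}, but no additional time.
\end{remark}

Let $\kappa_j(u)$ be the $j$th cumulant of $u\cdot Z_t$ under $\Pb_t$. The Edgeworth measure $\Psi_{s,t}$ is the signed measure with Fourier transform $e^{-|u|^2/2}\sum_{l=0}^sP_l(u)$, where
\[
\sum_{l\ge0}P_l(u)\,\omega^l=\exp\Big(\sum_{j\ge3}\frac{i^j\kappa_j(u)}{j!}\,\omega^{j-2}\Big)
\]
as formal power series.

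\begin{theorem}\label{thm:edge}
For every integer $s\ge0$ there are $c,C,\eta_0$ such that, under \eqref{eq:range} and for $|t|\le c/\eta$, we have $c\eta^2NI\preceq K''(t)\preceq C\eta^2NI$ and
\[
\sup_{D\subset\R^p\ \mathrm{convex}}\big|\Pb_t(Z_t\in D)-\Psi_{s,t}(D)\big|\le CN^{-(s+1)/2}.
\]
\end{theorem}

At $t=0$ this is an expansion for the adapted statistic itself. The uniformity in $t$ is what gives relative errors in the tails.

\subsection{Saddlepoint Approximation for Streaming BN TTA}\label{sec:saddle}
\begin{theorem}\label{thm:saddle}
For every integer $A\ge2$ there are $c,C,\eta_0$ such that the following holds under \eqref{eq:range}. If $|x-\E W|\le c\eta N$, then $K'(\hat t)=x$ has a unique solution $\hat t$, and:
\begin{enumerate}
\item[(i)] If $p=1$ and $x>\E W$, then, with $\hat w=\sqrt{2(\hat tx-K(\hat t))}$ and $\hat u=\hat t\sqrt{K''(\hat t)}$,
\begin{equation}\label{eq:LR}
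\Pb(W\ge x)=\Big\{1-\Phi(\hat w)+\phi(\hat w)\Big(\frac1{\hat u}-\frac1{\hat w}\Big)\Big\}\big(1+O(N^{-1})\big).
\end{equation}
\item[(ii)] For every $p$ and every $\delta\in[\eta^A,\eta^2]$,
\[
\frac{\Pb\big(W\in x+[-\delta,\delta]^p\big)}{(2\delta)^p}=\frac{\exp\{K(\hat t)-\hat t\cdot x\}}{\sqrt{(2\pi)^p\det K''(\hat t)}}\big(1+O(N^{-1})\big).
\]
\end{enumerate}
The errors are uniform in $\eta,k,x$ and $\delta$.
\end{theorem}

These are the formulas of Lugannani and Rice~\cite{lr} and Daniels~\cite{daniels}, with the accuracy they have for a mean of $N$ observations with a smooth density. Here $W$ may have finite support. Its standard deviation is of order $\eta\sqrt N$, so the range of $x$ extends over order $\sqrt N$ standard deviations and reaches probabilities $e^{-c'N}$. Lower tails follow by replacing $g$ with $-g$.

\begin{remark}
For the running mean of scalar activations with cumulant generating function $K_Q$ and batch size $m$,
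\[
K(t)=\lambda^k\theta_0t+m\sum_{j=0}^{k-1}K_Q\big((1-\lambda)\lambda^jt/m\big).
\]
Theorem~\ref{thm:saddle} then holds with $T_0=0$ for every bounded nonconstant activation and every fixed $m\ge1$. In general $K$ is given by the deterministic recursion \eqref{eq:S}.
\end{remark}

\subsection{Sharpness of the Burn-In Time}
\begin{theorem}\label{thm:sharp}
Let $d=1$ and $W=\theta_k$. Suppose that $Q$ is a nondegenerate law on $\{0,1\}$ and that $\psi(1,\theta_0)\ne\psi(0,\theta_0)$. For each $s\ge1$ there are $c,k_0,\eta_0>0$ such that, if $\eta\le\eta_0$ and $k_0\le k\le c\,k_\eta$, then
\[
\sup_x\big|\Pb(Z_0\le x)-\Psi_{s,0}((-\infty,x])\big|\ge N^{-2/3}.
\]
Moreover, for $W$ or $-W$, the expression in braces in \eqref{eq:LR} has absolute error at least $N^{-2/3}$ at some point within $\log k$ standard deviations of the mean.
\end{theorem}

Thus $k_\eta$ cannot be replaced by anything of smaller order in Theorem~\ref{thm:edge} with $s\ge1$, or in Theorem~\ref{thm:saddle}.

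\subsection{Application to Deep BN Networks}
Call the model \emph{analytic} if the functions $\psi(y,\cdot)$ extend holomorphically to a fixed complex neighborhood of $\Theta$, with a bound uniform in $y$.

\begin{proposition}\label{prp:networks}
\begin{enumerate}
\item[(i)] The point $\theta^*$ is regular. For a running average, every interior point is regular.
\item[(ii)] In an analytic model, Lebesgue-almost every $\theta_0$ is regular. For every $\theta_0$, the point $\bar\theta(T_0)$ is regular for all but countably many $T_0$.
\item[(iii)] Consider a feedforward network with fixed weights, bounded inputs and real-analytic activations. Let every BN layer normalize by its stored mean and variance, with stability constant $\epsilon>0$, and update them from the current batch with weight $\lambda$. After a rescaling of coordinates, the joint recursion for all layers is analytic and satisfies (A1) and (A2). One may take $W$ to be the normalized activations of a fixed input in any set of distinct BN channels.
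\end{enumerate}
\end{proposition}

Part (iii) includes GELU, SiLU, softplus and tanh. The remaining assumption (A3) says that the batch statistics at $\theta^*$ satisfy no exact affine relation.

\begin{remark}
Each conclusion uses only finitely many $\Gamma_r$, and these are positive definite near $\theta^*$. Hence, even without regularity, each statement of Sections~\ref{sec:edge} and~\ref{sec:saddle} holds for a sufficiently large constant $T_0$.

For $T_0=0$ some condition is needed. Let $Y$ be uniform on $\{1/2,3/2\}$, let $\Theta=[-2,2]$ and $\theta_0=3/2$, and let $\psi(y,x)=-yx+(y-1)\chi(x)$, where $\chi$ is smooth, supported in $[-1,1]$, and $\chi(0)=1$. Then (A1)--(A3) hold. But $\theta_k=\theta_0\prod_{j\le k}(1-\eta Y_j)$ has an atom of order $k^{-1/2}$ for all $k\le1/(10\eta)$.
\end{remark}

\section{Concluding Remarks}
\subsection{Broader Implications}
The theorems use only the form \eqref{eq:rec} and the stated assumptions. They therefore also apply to exponentially weighted control charts, and to constant-step stochastic gradient descent on a finite data set when (A1)--(A3) hold. In the latter case the noise is always discrete.

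\subsection{Conclusion}
Streaming adaptation admits the higher-order approximations of continuous data after order $\eta^{-2/3}\log^{1/3}(1/\eta)$ batches, and in general not sooner. The results have limits. The dimension is fixed, the batches are independent, the scores are bounded, and the constants are not explicit. Deviations are restricted to a fixed multiple of $\eta N$. Nonsmooth activations such as ReLU are covered for running averages, but not when the batch statistics depend on the stored statistics of earlier layers.

\begin{thebibliography}{99}\small
\bibitem{abz} W. Albers, P. J. Bickel and W. R. van Zwet. Asymptotic expansions for the power of distribution free tests in the one-sample problem. \emph{Ann. Statist.} 4, 1976.
\bibitem{azizian} W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. \emph{ICML}, 2024.
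\bibitem{br} R. N. Bhattacharya and R. Ranga Rao. \emph{Normal Approximation and Asymptotic Expansions}. SIAM, 2010.
\bibitem{bg} J. Blanchet and P. Glynn. Approximations for the distribution of perpetuities with small discount rates. Manuscript, 2018.
\bibitem{daniels} H. E. Daniels. Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.} 25, 1954.
\bibitem{dh} G. Decrouez and P. Hall. Normal approximation and smoothness for sums of means of lattice-valued random variables. \emph{Bernoulli} 19, 2013.
\bibitem{dolgopyat} D. Dolgopyat. On mixing properties of compact group extensions of hyperbolic systems. \emph{Israel J. Math.} 130, 2002.
\bibitem{df} D. Dolgopyat and K. Fernando. An error term in the central limit theorem for sums of discrete random variables. \emph{Int. Math. Res. Not.}, 2023.
\bibitem{ghys} \'E. Ghys. Sur les groupes engendr\'es par des diff\'eomorphismes proches de l'identit\'e. \emph{Bol. Soc. Brasil. Mat.} 24, 1993.
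\bibitem{haque} S. U. Haque, Z. Wang, Z. Zhang and S. T. Maguluri. How accurately can a Gaussian approximate stochastic approximation iterates? arXiv:2602.13906, 2026.
\bibitem{hough} R. Hough. The local limit theorem on nilpotent Lie groups. arXiv:1801.02530, 2018.
\bibitem{ioffe} S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. \emph{ICML}, 2015.
\bibitem{kimura} M. Kimura. Higher-order asymptotics of test-time adaptation for batch normalization statistics. arXiv preprint, 2025.
\bibitem{ks} B. Klartag and S. Sodin. Variations on the Berry--Esseen theorem. \emph{Theory Probab. Appl.} 56, 2012.
\bibitem{lim} H. Lim, B. Kim, J. Choo and S. Choi. TTN: A domain-shift aware batch normalization in test-time adaptation. \emph{ICLR}, 2023.
\bibitem{lr} R. Lugannani and S. Rice. Saddle point approximation for the distribution of the sum of independent random variables. \emph{Adv. Appl. Probab.} 12, 1980.
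\bibitem{mirza} M. J. Mirza, J. Micorek, H. Possegger and H. Bischof. The norm must go on: Dynamic unsupervised domain adaptation by normalization. \emph{CVPR}, 2022.
\bibitem{rey} C. Rey. H\"ormander properties of discrete-time Markov processes. arXiv:2401.01167, 2024.
\bibitem{rhhq} J. Robinson, T. H\"oglund, L. Holst and M. P. Quine. On approximating probabilities for small and large deviations in $\R^d$. \emph{Ann. Probab.} 18, 1990.
\bibitem{seo} J. Seo. Sharp stationary Gaussian approximation for constant-stepsize SGD. arXiv:2609.39144, 2026.
\bibitem{wang} Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang and S. T. Maguluri. Constant-stepsize stochastic approximation: Finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960, 2026.
\end{thebibliography}

\appendix
\section{Proofs}
Throughout, $\eta$ is sufficiently small, and $O(\eta^\infty)$ means $O(\eta^B)$ for every $B$. All $O$ and $o$ terms are uniform in $k$, the tilt, the frequency and the base point. After multiplying $\psi$ by a cutoff equal to one near $\Theta$, each $f_y$ is a diffeomorphism of $\R^d$. By Gronwall's inequality, for fixed $T$, compositions of at most $T/\eta$ such maps have bounded derivatives of each order and bounded inverse Jacobian matrix. We write $\|\cdot\|$ for the $L^2(\R^d)$ norm.

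\subsection{The tilted chain}
Put $z=\eta t$ and $S_n(z,x)=\eta\log\E[e^{z\cdot g(\theta_n)/\eta}\mid\theta_0=x]$, so that $K(t)=S_k(\eta t,\theta_0)/\eta$. The Markov property gives
\begin{equation}\label{eq:S}
S_0=z\cdot g,\qquad S_{n+1}(z,x)=\eta\log\E\exp\{S_n(z,f_Y(x))/\eta\}.
\end{equation}
Define
\[
\pi_n(y,x)=\exp\{(S_n(z,f_y(x))-S_{n+1}(z,x))/\eta\}.
\]
Then $\E\pi_n(Y,x)=1$. Under $\Pb_t$, the conditional law of $Y_{j+1}$ given the past is $\pi_{k-j-1}(y,\theta_j)Q(dy)$.

\begin{lemma}\label{lem:S}
There is $z_0>0$ such that the following hold for $|z|\le z_0$, $x\in\Theta$ and $n\ge0$, with constants depending on the orders of differentiation.
\begin{enumerate}
\item[(a)] $|\partial_xS_n|\le C|z|$, and $|\partial_z^j\partial_x^qS_n|\le Ce^{-cn\eta}$ for $j\ge0$, $q\ge1$.
\item[(b)] $|\partial_z^j(S_{n+1}-S_n)|\le C\eta e^{-cn\eta}$ for $j\ge1$. Consequently $|K^{(j)}(t)|\le C\eta^jN$ for $j\ge2$.
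\item[(c)] $\log\pi_n=O(|z|)$, each $x$-derivative of $\log\pi_n$ is bounded, and $\log\pi_{n+1}-\log\pi_n=O(\eta)$.
\item[(d)] For a unit vector $v$, let $m_n=\nabla_x(v\cdot\partial_zS_n)$. For each $T$ there is $c_T>0$ such that $|m_n|\ge c_T$ when $n\eta\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof for Lemma~\ref{lem:S}]
Let $\sigma_{j,q}(n)$ be the supremum over $\Theta$ of the multilinear norm of $\partial_z^j\partial_x^qS_n$. Let $X=S_n(z,f_Y(x))$, and write $\widetilde\E$ and $\widetilde{\mathrm{cum}}$ for expectation and joint cumulants under $\pi_n(y,x)Q(dy)$. Let $I$ be a list of $j$ unit directional derivatives in $z$ and $q$ in $x$. Differentiating \eqref{eq:S} gives
\begin{equation}\label{eq:faa}
\partial_IS_{n+1}=\sum_{\mathcal P}\eta^{1-|\mathcal P|}\,\widetilde{\mathrm{cum}}(\partial_JX:J\in\mathcal P),
\end{equation}
where $\mathcal P$ runs over the partitions of $I$.

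If the block $J$ contains $j_J$ derivatives in $z$ and $q_J$ in $x$, then
\[
|\partial_JX-\partial_JS_n(z,x)|\le C\eta\,\Sigma_J,\qquad\Sigma_J=\sum_{q'=1}^{q_J+1}\sigma_{j_J,q'}(n).
\]
Cumulants of order at least two are invariant under shifts. So each term of \eqref{eq:faa} with $|\mathcal P|\ge2$ is at most $C\eta\prod_J\Sigma_J$.

Next, $\pi_n=1+O(\sigma_{0,1}(n))$, and $|Df_Yv|=1+\eta\,v\cdot D\psi\,v+O(\eta^2)$ for unit $v$. If $\sigma_{0,1}(n)$ is below a fixed small constant, (A2) therefore gives $\widetilde\E\prod_{i=1}^q|Df_Yv_i|\le1-a_0\eta/2$ for unit vectors $v_i$ and $q\ge1$. The one-block term is then at most
\[
(1-a_0\eta/2)\,\sigma_{j,q}(n)+C\eta\sum_{1\le q'<q}\sigma_{j,q'}(n).
\]

For $(j,q)=(0,1)$ there is no other term, so $\sigma_{0,1}(n)\le C|z|e^{-a_0n\eta/2}$ by induction on $n$. For $(0,2)$ we obtain
\[
\sigma_{0,2}(n+1)\le(1-a_0\eta/2)\sigma_{0,2}(n)+C\eta\sigma_{0,1}(n)+C\eta\big(\sigma_{0,1}(n)+\sigma_{0,2}(n)\big)^2 .
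\]
Induction gives $\sigma_{0,2}(n)\le C'|z|e^{-a_0n\eta/4}$, on taking $C'$ large and then $z_0$ small.

Order the remaining pairs $(j,q)$, $q\ge1$, first by $j+q$ and then by $j$. Only $\sigma_{j,q}$ and earlier quantities occur in the bounds above. In a term with several blocks, $\sigma_{j,q}$ occurs only when there are two blocks and the other block is a single $x$-derivative. That block contributes the factor $\sigma_{0,1}+\sigma_{0,2}$. Hence, inductively,
\[
\sigma_{j,q}(n+1)\le(1-a_0\eta/2+C\eta e^{-cn\eta})\,\sigma_{j,q}(n)+C\eta e^{-cn\eta}.
\]
Since $\sum_n\eta e^{-cn\eta}\le C$, this proves (a).

Formula \eqref{eq:faa} with $q=0$ now gives the first claim of (b). The second follows by summation, since $\partial_z^jS_0=0$ for $j\ge2$.

For (c), write $\log\pi_n=\ell_n-\log\E e^{\ell_n}$ with $\ell_n=\int_0^1\partial_xS_n(z,x+u\eta\psi)\,\psi\,du$. The first two claims follow from (a). The third follows because $S_{n+1}-S_n=\eta\log\E e^{\ell_n}$ has $x$-gradient $O(\eta)$.

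For (d), put $x'=\widetilde\E f_Y(x)\in\Theta$ and apply \eqref{eq:faa} with $j=q=1$. Taylor expansion at $x'$ shows that the one-block term is $m_n(x')+O(\eta|m_n(x')|+\eta^2)$. The two arguments of the covariance fluctuate by $O(\eta|m_n(x')|+\eta^2)$ and $O(\eta)$. Therefore
\[
\inf_\Theta|m_{n+1}|\ge(1-C\eta)\inf_\Theta|m_n|-C\eta^2 .
\]
Since $m_0=Dg^\top v$ is bounded away from zero, (d) follows.
\end{proof}

Fix the integer $A$ of Proposition~\ref{prp:fourier}, and put $R=2A+3$. Let $G_i$ be the union of the closed balls of radius $i\varepsilon$ about $\bar\theta(T_0)$ and $\theta^*$. Both centers are regular, the second by Proposition~\ref{prp:networks}(i). Choose $\varepsilon,\gamma>0$ so that $G_5$ lies in the interior of $\Theta$ and $\Gamma_r\succeq2\gamma I$ on $G_5$ for $r\le R$. Choose $T\ge T_0+2$ so that $\bar\theta$ stays in $G_1$ after time $T-1$.

\begin{lemma}\label{lem:loc}
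If $z_0$ is small enough and $|z|\le z_0$, then $\Pb_t(|\theta_j-\bar\theta(j\eta)|>\varepsilon)\le Ce^{-c/\eta}$ for all $j\le k$. If also $k\ge\max(1,T_0/\eta)$, then $K''(t)\succeq c\eta^2NI$.
\end{lemma}

\begin{proof}[Proof for Lemma~\ref{lem:loc}]
Let $D_j=\theta_j-\bar\theta(j\eta)$. Under $\Pb_t$ the conditional mean of $\psi(Y_{j+1},\theta_j)$ is $h(\theta_j)+O(|z|)$. By (A2),
\[
|D_{j+1}|^2\le(1-2a_0\eta)|D_j|^2+C\eta(|z|+\eta)+\eta e_{j+1},
\]
where the $e_j$ are bounded martingale differences. Iterating and applying Azuma's inequality proves the first claim.

For unit $v$, the Doob martingale of $v\cdot W$ is $v\cdot\partial_zS_{k-j}(z,\theta_j)$. Its next increment has conditional variance
\[
\eta^2\,\widetilde{\mathrm{Var}}\big(m_{k-j-1}(\theta_j)\cdot\psi(Y,\theta_j)\big)+O(\eta^3).
\]
By Lemma~\ref{lem:S}(c,d), this is at least $c\eta^2$ when $\theta_j\in G_2$ and $(k-j)\eta\le T$. There are at least $cN$ indices $j<k$ with $\bar\theta(j\eta)\in G_1$ and $(k-j)\eta\le T$. Indeed, take the last $\lfloor1/\eta\rfloor$ indices if $k\eta\ge T$, and those with $j\eta$ near $T_0$ otherwise. Summing proves the second claim.
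\end{proof}

Consider $L\le T/\eta$ consecutive steps of the tilted chain. Their transition operator has the form
\begin{equation}\label{eq:path}
u\mapsto\E[\Pi(x)\,u(F(x))],\qquad\Pi(x)=\prod_{i=1}^L\pi_{n_0-i}(Y_i,F_{i-1}(x)),
\end{equation}
for some $n_0$, where $F_i=f_{Y_i}\circ\dots\circ f_{Y_1}$ and $F=F_L$. Under the law with density $\Pi(x)$, the gradient $\nabla\log\Pi(x)$ is a sum of $L$ bounded martingale differences, because $\E\nabla_x\pi_n(Y,x)=0$. Each of its moment norms is therefore $O(\eta^{-1/2})$. For $q\ge2$ we have $|\nabla^q\log\Pi|\le C/\eta\le C\eta^{-q/2}$. Hence
\begin{equation}\label{eq:weight}
\E|\nabla^q\Pi(x)|\le C_q\,\eta^{-q/2}\qquad(q\ge0,\ x\in\Theta).
\end{equation}

\subsection{Decay of wave packets}
Fix $\chi\in C_c^\infty(\R^d)$ whose integer translates sum to one, and fix $c'>0$. Let $n=\lceil C_*k_\eta\rceil$, and let $\pi_{(l)}=\pi_{n_1+l}$ for an arbitrary $n_1\ge0$. For $x_*\in G_4$ and $c'\eta^{-3/4}\le|\zeta|\le\eta^{-A-1}$, define
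\[
u_0(x)=\chi\Big(\frac{x-x_*}{\sqrt\eta}\Big)e^{i\zeta\cdot x},\qquad u_{l+1}(x)=\E\big[\pi_{(l)}(Y,x)\,u_l(f_Y(x))\big].
\]
For $l\le n$ these functions are supported within $Cn\eta=o(1)$ of $x_*$, hence inside $G_5$.

\begin{lemma}\label{lem:packet}
There is $z_0>0$ with the following property. For each $B$, if $C_*$ is large enough and then $\eta$ is small enough, we have $\sup|u_n|\le\eta^B$ for all $|z|\le z_0$.
\end{lemma}

\begin{proof}[Proof for Lemma~\ref{lem:packet}]
Suppose that $\sup|u_n|>\eta^B$. By \eqref{eq:path} and \eqref{eq:weight}, $|\nabla u_n|\le\eta^{-A-2}$. Hence $\|u_n\|\ge\eta^{B'}$, with $B'$ depending only on $A,B,d$.

\medskip\noindent\emph{Step 1: slow decay forces near invariance.}
A change of variables, Lemma~\ref{lem:S}(c) and $\E\pi_{(l)}=1$ give
\[
\int\E\big[\pi_{(l)}(Y,x)\,\rho(f_Y(x))\big]dx\le e^{C_1\eta}\int\rho
\]
for nonnegative $\rho$ supported near $x_*$. By Jensen's inequality, the numbers
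\[
d_l=C_1\eta+\log\big(\|u_l\|^2/\|u_{l+1}\|^2\big)
\]
are nonnegative. Since $\|u_0\|\to0$ and $n\eta\to0$,
\begin{equation}\label{eq:budget}
\sum_{l<n}d_l\le2B'\log(1/\eta),\qquad\|u_l\|\ge\eta^{B'}/2 .
\end{equation}
Represent the steps from $l$ to $l+L$ as in \eqref{eq:path}, and compute the variance of $u_l(F(x))$ at each $x$. This gives
\begin{equation}\label{eq:var}
\int\E\big[\Pi\,|u_l\circ F-u_{l+L}|^2\big]dx\le e^{C_1L\eta}\|u_l\|^2-\|u_{l+L}\|^2\le2\|u_l\|^2\sum_{i=l}^{l+L-1}d_i .
\end{equation}
For $L=1$ the weight is bounded below, so
\begin{equation}\label{eq:one}
\E\|u_l\circ f_Y-u_l\circ f_{Y'}\|^2\le Cd_l\|u_l\|^2 .
\end{equation}

\medskip\noindent\emph{Step 2: the packet stays localized.}
Let $\tilde h=\E[\pi_{(0)}(Y,x_*)\psi(Y,\cdot)]$, and define $\tilde V_r$ as in \eqref{eq:brackets} with $\tilde h$ in place of $h$. In each $C^q$ norm, $\tilde h=h+O(|z|)$. So for small $z_0$,
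\begin{equation}\label{eq:gamma}
\E\big[\tilde V_r(x_*)\tilde V_r(x_*)^\top\big]\succeq\gamma I\qquad(r\le R).
\end{equation}
Put $x_l=x_*-l\eta\tilde h(x_*)$ and $\zeta_l=(I+l\eta D\tilde h(x_*))^\top\zeta$.

Write $u_l=\E[\Pi\;u_0\circ F]$ with $F$ a composition of $l$ steps. For $|x-x_*|\le Cn\eta$,
\[
F(x)=x+\eta\sum_{i\le l}\psi(Y_i,x_*)+O(n^2\eta^2),\qquad DF(x)=I+\eta\sum_{i\le l}D\psi(Y_i,x_*)+O(n^2\eta^2),
\]
and $n^2\eta^2=o(\sqrt\eta)$. Let $\mathcal E$ be the event that these two sums, including the factor $\eta$, are within $\sqrt\eta$ of $l\eta\tilde h(x_*)$ and $l\eta D\tilde h(x_*)$, respectively. This event does not depend on $x$.

Each factor of $\Pi(x)$ equals $\pi_{(0)}(Y_i,x_*)+O(n\eta)$. Azuma's inequality therefore gives $\E[\Pi(x)1_{\mathcal E^c}]\le Ce^{-c/(n\eta)}=O(\eta^\infty)$. Thus, up to $O(\eta^\infty)$ in $L^2$, the function $u_l$ equals
\[
\E[1_{\mathcal E}\,\Pi(x)\,u_0(F(x))]=:e^{i\zeta_l\cdot x}a_l(x),
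\]
and $a_l$ is supported within $C\sqrt\eta$ of $x_l$.

Let $\Lambda=1+\eta|\zeta|$. On $\mathcal E$, the phase $\zeta\cdot F(x)-\zeta_l\cdot x$ has gradient $O(\Lambda\eta^{-1/2})$ and higher derivatives $O(\Lambda/\eta)$. With \eqref{eq:weight}, this gives $\|\nabla^qa_l\|\le C_q(\Lambda\eta^{-1/2})^q$ for every $q$. Now use the interpolation inequality $\|\nabla a\|\le\|a\|^{1-1/q}\|\nabla^qa\|^{1/q}$ with $q>10B'$, together with \eqref{eq:budget}. We obtain
\[
\|\nabla a_l\|\le\Lambda\eta^{-3/5}\|a_l\|.
\]
Let $b=\id+e$ with $\|e\|_{C^1}\le C\delta$ and $\eta^{A+3}\le\delta\le\eta$. Then $\|a_l\circ b-a_l\|\le C\delta\|\nabla a_l\|$, and $\zeta_l\cdot e(x)$ varies by $O(|\zeta|\delta\sqrt\eta)$ on the support of $a_l$. Consequently
\begin{equation}\label{eq:phase}
\big\|u_l\circ b-e^{i\zeta_l\cdot e(x_l)}u_l\big\|\le C\delta\Lambda\eta^{-3/5}\|u_l\| .
\end{equation}

\medskip\noindent\emph{Step 3: the case $|\zeta|\le\eta^{-5/4}$.}
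Let $\langle\cdot\rangle$ denote distance to $2\pi\mathbb Z$, and put
\[
\alpha=\eta\,\zeta\cdot V_0(x_*),\qquad\beta=\eta^2\zeta\cdot\tilde V_1(x_*).
\]
Taylor expansion gives $\eta\,\zeta_l\cdot V_0(x_l)=\alpha-l\beta+O(\Lambda n^2\eta^2)$. Apply \eqref{eq:phase} to $f_Y$ and $f_{Y'}$, and insert the result in \eqref{eq:one}. Since $n\eta^{4/5}\to0$,
\begin{equation}\label{eq:loss}
\sum_{l<n}d_l\ge c\sum_{l<n}\E\langle\alpha-l\beta\rangle^2-Cn\Lambda^2\eta^{4/5}=c\sum_{l<n}\E\langle\alpha-l\beta\rangle^2-o(\Lambda^2).
\end{equation}

Suppose first that $\eta|\zeta|\le c_0$, for a small constant $c_0$. Then $|\alpha-l\beta|\le\pi$, and $|l\beta|=o(\eta|\zeta|)$. By \eqref{eq:gamma}, the right side of \eqref{eq:loss} is at least $cn\eta^2|\zeta|^2-o(1)\ge c\eta^{-1/6}$. This contradicts \eqref{eq:budget}.

Suppose next that $c_0\le\eta|\zeta|\le\eta^{-1/4}$. Then $n|\beta|=o(1)$. With $m=\lfloor n/2\rfloor$, the triangle inequality gives
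\[
\langle\alpha-l\beta\rangle+\langle\alpha-(l+m)\beta\rangle\ge m|\beta| .
\]
Hence $\sum_{l<n}\E\langle\alpha-l\beta\rangle^2\ge cn^3\E\beta^2\ge c\Lambda^2n^3\eta^2$, by \eqref{eq:gamma} with $r=1$. It follows that $\sum_ld_l\ge cC_*^3\log(1/\eta)$, with $c$ independent of $C_*$. This contradicts \eqref{eq:budget} when $C_*$ is large.

\medskip\noindent\emph{Step 4: the case $|\zeta|>\eta^{-5/4}$.}
We construct a map with displacement of order $1/|\zeta|$ that nearly fixes a packet. Fix $c_1\in(0,1]$ with $c_1|\tilde V_r|\le\pi$ for all $r\le R$. Write $c_1/(\eta|\zeta|)=\eta^{\nu}$, so that $1/4\le\nu\le A+1$.

The products $r\mu$, with $r$ a positive integer and $\mu\in[1/2,3/4]$, fill the set $[1/2,3/4]\cup[1,\infty)$. So we can choose $r\mu\in[\nu,\nu+1/4]$, and then $r\le R$. Put
\[
L=\lfloor\eta^{\mu-1}\rfloor,\qquad\tau=L\eta,\qquad M=\lfloor\eta^\nu/\tau^r\rfloor,\qquad\delta=M\eta\tau^r .
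\]
Then
\[
\tfrac12\eta^{-1/4}\le L\le\eta^{-1/2},\qquad1\le M\le2\eta^{-1/4},\qquad c_1/2\le\delta|\zeta|\le c_1 .
\]

By \eqref{eq:budget}, the average over $l\le n/2$ of
\[
\sum_{i=0}^rd_{l+iL}+\frac1L\sum_{j=l}^{l+rL-1}d_j
\]
is $O(n^{-1}\log(1/\eta))$. Fix an $l$ for which this quantity is at most $\eta^{3/5}$, and put $w_i=u_{l+iL}/\|u_l\|$ for $0\le i\le r$. Then $\|w_i\|=1+o(1)$.

By Step 2, all the $w_i$ are concentrated within $C\sqrt\eta$ of $x_l$, up to $O(\eta^\infty)$ in $L^2$. So are their compositions with any $L$ steps. On a ball of that size, and during these $rL$ steps, every weight equals $\pi_{(l)}(y,x_l)(1+O(\sqrt\eta))$.

Let $Q'(dy)=\pi_{(l)}(y,x_l)Q(dy)$. Since $L\sqrt\eta\le1$, on this ball each $L$-step weight $\Pi$ is at least a constant times the density of $Q'^{\otimes L}$. Let $F$ be a composition of $L$ independent steps drawn from $Q'$. Then \eqref{eq:var} gives
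\[
\E\sum_{i<r}\|w_i\circ F-w_{i+1}\|^2\le CL\eta^{3/5}+O(\eta^\infty)=o(1).
\]

Also, $F=\id+\eta\sum_{i\le L}\psi(Y_i,\cdot)+O(\tau^2)$ in each $C^q$ norm. The average $L^{-1}\sum_i\psi(Y_i,\cdot)$ has mean $\tilde h+o(1)$ and variance $O(1/L)$ in every $L^2$ Sobolev norm. By Sobolev embedding and Markov's inequality, we can fix one realization of $F$ such that
\begin{equation}\label{eq:F}
\|w_i\circ F-w_{i+1}\|=o(1)\quad(i<r),\qquad F=\id+\tau(\tilde h+o(1))\quad\text{in }C^{3R+1}.
\end{equation}
With $Y,Y'$ independent of law $Q$, define the random diffeomorphisms
\[
b_0=(f_Y\circ f_{Y'}^{-1})^M,\qquad b_{j+1}=F^{-1}\circ b_j\circ F\circ b_j^{-1}.
\]

We claim that, uniformly in $Y,Y'$ and for $j\le r$,
\begin{equation}\label{eq:comm}
b_j=\id+M\eta\tau^j(\tilde V_j+o(1))\quad\text{in }C^{3(R-j)+1}.
\end{equation}
For $j=0$ this holds because $M\eta\to0$. Suppose it holds for $j$. Write $b_j=\id+e$, $F=\id+\varphi$, $\delta_j=M\eta\tau^j$ and $q=3(R-j)+1$. In $C^{q-2}$,
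\[
E:=b_j\circ F-F\circ b_j=De\,\varphi-D\varphi\,e+O(\delta_j\tau^2+\delta_j^2\tau)=\delta_j\tau\big([\tilde h,\tilde V_j]+o(1)\big).
\]
Since $F$ and $b_j$ tend to the identity, $b_{j+1}=F^{-1}\circ(F+E\circ b_j^{-1})=\id+E+o(\delta_j\tau)$ in $C^{q-3}$. This proves \eqref{eq:comm}.

All these maps have Jacobian $1+o(1)$, so composing with them changes $L^2$ norms by a factor $1+o(1)$. Write $v\approx v'$ when $\E\|v-v'\|^2=o(1)$. By \eqref{eq:one} and telescoping,
\[
\E\|w_i\circ b_0-w_i\|^2\le CM^2\eta^{3/5}=o(1)\qquad(0\le i\le r).
\]
If $w_i\circ b_j\approx w_i$ and $w_{i+1}\circ b_j\approx w_{i+1}$, then \eqref{eq:F} gives
\[
w_{i+1}\circ b_{j+1}\approx w_i\circ b_j\circ F\circ b_j^{-1}\approx w_i\circ F\circ b_j^{-1}\approx w_{i+1}\circ b_j^{-1}\approx w_{i+1}.
\]
By induction, $w_i\circ b_j\approx w_i$ for $j\le i\le r$. In particular, $w_r\circ b_r\approx w_r$.

On the other hand, \eqref{eq:phase} applies to $b_r$, with error $C\delta\Lambda\eta^{-3/5}=O(\eta^{2/5})$. Using \eqref{eq:comm}, $x_{l+rL}=x_*+o(1)$ and $\zeta_{l+rL}=\zeta+o(|\zeta|)$, we conclude that
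\[
\E\big|e^{i\delta\zeta\cdot\tilde V_r(x_*)}-1\big|^2=o(1).
\]
But $|\delta\zeta\cdot\tilde V_r|\le\pi$. So by \eqref{eq:gamma}, the left side is at least $(2/\pi)^2\gamma\delta^2|\zeta|^2\ge\gamma c_1^2/\pi^2$. This contradiction completes the proof.
\end{proof}

\begin{proof}[Proof for Proposition~\ref{prp:fourier}]
Let $n=\lceil C_*k_\eta\rceil$ and $k\ge T_0/\eta+C_*k_\eta$. Put $j=k-n$ if $k\eta\ge T$, and $j=\lfloor T_0/\eta\rfloor$ otherwise. Then $j+n\le k$ and $(k-j)\eta\le T$. By Lemma~\ref{lem:loc}, outside an event of $\Pb_t$-probability $O(\eta^\infty)$ we have $\theta_j\in G_2$, and hence $\theta_{j+n}\in G_3$.

Let $\chi_G$ be smooth, equal to one on $G_3$, and supported in $G_4$. Represent the steps from $j+n$ to $k$ by \eqref{eq:path}, and set
\[
U(x)=\chi_G(x)\,\E\big[\Pi(x)e^{i\xi\cdot g(F(x))}\big].
\]
Then $\E_te^{i\xi\cdot W}=\E_t[1_{\{\theta_j\in G_2\}}U(\theta_{j+n})]+O(\eta^\infty)$.

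The phase $\xi\cdot g\circ F$ has gradient at least $2c'|\xi|$ for some $c'>0$, and each of its derivatives is $O(|\xi|)$. For $|\zeta|\le c'|\xi|$, integrating by parts $q$ times and using \eqref{eq:weight} gives
\[
|\hat U(\zeta)|\le C_q(\eta^{-1/2}/|\xi|)^q\le C_q\eta^{q/4}.
\]
Also $|\nabla^qU|\le C_q|\xi|^q$, so $|\hat U(\zeta)|\le C_q(|\xi|/|\zeta|)^q$. Thus the frequencies outside $c'\eta^{-3/4}\le|\zeta|\le\eta^{-A-1}$ contribute $O(\eta^\infty)$ to the Fourier inversion of $U$.

Multiply the remaining integral by the partition of unity $\chi((x-x_*)/\sqrt\eta)$, $x_*\in\sqrt\eta\,\mathbb Z^d$. On $G_3$, this writes $U$, up to $O(\eta^\infty)$, as a superposition of packets $u_0$ centered in $G_4$, with total coefficient mass at most $C\eta^{-(A+2)d}$. With $n_1=k-j-n$, we have $\E_t[u_0(\theta_{j+n})\mid\theta_j]=u_n(\theta_j)$. Lemma~\ref{lem:packet}, with exponent $B+(A+2)d+1$, finishes the proof.
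\end{proof}

\subsection{The expansions}
\begin{proof}[Proof for Theorem~\ref{thm:edge}]
The bounds on $K''$ follow from Lemmas~\ref{lem:S} and~\ref{lem:loc}. These lemmas also give
\begin{equation}\label{eq:cum}
|\kappa_j(u)|\le C_j|u|^jN^{-(j-2)/2}\qquad(j\ge2).
\end{equation}
In particular, every moment of $Z_t$ is bounded. Note that $\eta^{-2/3}\le N\le\eta^{-1}$.

\medskip\noindent\emph{Low frequencies.}
Fix $J\ge4$ and a unit vector $v$. Let $T_n(\omega,x)$ be the Taylor polynomial of degree $J$ in $\omega$ of $S_n(z+\omega v,x)-S_n(z,x)$. Consider the entire function
\[
\omega\mapsto\E\big[\pi_n(Y,x)\exp\{(T_n(\omega,f_Y(x))-T_{n+1}(\omega,x))/\eta\}\big]-1 .
\]
It is $O(e^{-cn\eta})$ on the unit disc by Lemma~\ref{lem:S}(a,b). It vanishes to order $J+1$ at zero by \eqref{eq:S}. By the Schwarz lemma it is $O(|\omega|^{J+1}e^{-cn\eta})$.

Take $\xi=|\xi|v$ with $|\xi|\le\eta^{-3/4}$, and put $\omega=i\eta|\xi|$. In $T_n/\eta$, the terms of degree one and three are imaginary, the quadratic term is nonpositive by convexity, and the remaining terms are $O(1)$. So the functions $e^{T_n/\eta}$ are uniformly bounded. They satisfy the backward equation of the tilted chain with error $O(\eta^{(J+1)/4}e^{-cn\eta})$, and $e^{T_0/\eta}=e^{i\xi\cdot g}$. Summing the errors gives, for $u=K''(t)^{1/2}\xi$,
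\begin{equation}\label{eq:low}
\E_te^{iu\cdot Z_t}=\exp\Big(-\frac{|u|^2}2+\sum_{j=3}^J\frac{i^j\kappa_j(u)}{j!}\Big)+O(\eta^{(J-3)/4}).
\end{equation}
The main term has modulus at most $Ce^{-|u|^2/2}$.

The range of \eqref{eq:low} includes $|u|\le N^{1/13}$. For such $u$, \eqref{eq:cum} shows that $\exp(\sum_{j=3}^Ji^j\kappa_j(u)\omega^{j-2}/j!)$ is bounded on $|\omega|\le N^{1/4}$. By Cauchy's estimates, the main term of \eqref{eq:low} then differs from $\hat\Psi_{J-2,t}(u)$ by $O(N^{-(J-1)/4})$. For $|u|>N^{1/13}$, both that main term and $\hat\Psi_{J-2,t}(u)$ are $O(\eta^\infty)$.

Now apply Proposition~\ref{prp:fourier} with $A=s+4$. For any prescribed $B$, we can choose $J\ge s+4$ and the constant in \eqref{eq:range} so that
\begin{equation}\label{eq:all}
\sup_{|u|\le N^{s+3}}\big|\E_te^{iu\cdot Z_t}-\hat\Psi_{J-2,t}(u)\big|\le CN^{-B}.
\end{equation}

\medskip\noindent\emph{Smoothing.}
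Convolve both measures with a centered Gaussian of covariance $N^{-2s-4}I$. By \eqref{eq:all} and Fourier inversion, the resulting densities differ by $O(N^{-B+(s+3)p})$. Both measures have total variation $O(\eta^\infty)$ outside the ball of radius $N$. For large $B$, they are therefore within $O(N^{-s-1})$ in total variation.

The convolution changes $\Psi_{J-2,t}$ by $O(N^{-s-2})$ in total variation. The added Gaussian exceeds $N^{-s-1}$ in norm with probability $O(\eta^\infty)$. Sandwiching a convex set $D$ between its inner and outer parallel sets gives
\[
|\Pb_t(Z_t\in D)-\Psi_{J-2,t}(D)|\le|\Psi_{J-2,t}|\big(\{x:\mathrm{dist}(x,\partial D)\le N^{-s-1}\}\big)+CN^{-s-1}.
\]
The density of $\Psi_{J-2,t}$ is at most $Ce^{-|x|^2/4}$ in absolute value. A fixed nondegenerate Gaussian measure gives mass $O(\rho)$ to the $\rho$-neighborhood of the boundary of a convex set, uniformly in the set~\cite[Section~3]{br}. So the right side is $O(N^{-s-1})$. Finally, \eqref{eq:cum} shows that $\Psi_{J-2,t}-\Psi_{s,t}$ has total variation $O(N^{-(s+1)/2})$.
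\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:saddle}]
On a ball $|t|\le c_2/\eta$, Theorem~\ref{thm:edge} gives
\[
K(t)-t\cdot x\ge c_3\eta^2N|t|^2-|t|\,|x-\E W| .
\]
If $c$ is small, this is positive on the boundary of the ball. The strictly convex function $K(t)-t\cdot x$ therefore has its unique critical point $\hat t$ inside.

(i) Write $u=\hat u$, $w=\hat w$ and $\kappa=K'''(\hat t)/K''(\hat t)^{3/2}=O(N^{-1/2})$. We have $0<u\le C\sqrt N$ and
\[
\Pb(W\ge x)=e^{-w^2/2}\,\E_{\hat t}\big[e^{-uZ_{\hat t}}1_{\{Z_{\hat t}\ge0\}}\big].
\]
The function $e^{-uy}1_{\{y\ge0\}}$ is a mixture of indicators of intervals. By Theorem~\ref{thm:edge} with $s=2$, we may replace the law of $Z_{\hat t}$ by $\Psi_{2,\hat t}$ with error $O(N^{-3/2})=O(N^{-1}(1+u)^{-1})$. The second-order term of $\Psi_{2,\hat t}$ also contributes $O(N^{-1}(1+u)^{-1})$.

Let $\mathcal M(u)=\int_0^\infty e^{-uy-y^2/2}dy=(1-\Phi(u))/\phi(u)$. Integration by parts gives
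\[
\int_0^\infty(y^3-3y)e^{-uy-y^2/2}dy=u^2-1-u^3\mathcal M(u).
\]
Hence
\begin{equation}\label{eq:tail}
\frac{\Pb(W\ge x)}{\phi(w)}=\mathcal M(u)+\frac\kappa6\big(u^2-1-u^3\mathcal M(u)\big)+O\Big(\frac1{N(1+u)}\Big).
\end{equation}
The right side is of order $(1+u)^{-1}$, because $\mathcal M(u)\asymp(1+u)^{-1}$ and the last integral is $O((1+u)^{-1})$.

Put $\mathcal R(u)=\mathcal M(u)-1/u=\int_0^\infty e^{-uy}(e^{-y^2/2}-1)\,dy$. The expression in braces in \eqref{eq:LR} equals
\[
\phi(w)\{\mathcal M(u)+\mathcal R(w)-\mathcal R(u)\}.
\]
The integral formula gives $|\mathcal R^{(j)}(u)|\le Cu^{-j-1}(1+u)^{-2}$ for $j\le2$. Since $w^2=2\int_0^{\hat t}tK''(t)\,dt$, we have $w\asymp u$. Expanding $K(0)=0$ about $\hat t$ gives $w^2=u^2-\kappa u^3/3+O(u^4/N)$, and therefore
\[
w-u=-\kappa u^2/6+O(u^3/N)=O(u^2/\sqrt N).
\]
By Taylor's theorem,
\[
\mathcal R(w)-\mathcal R(u)=-\frac{\kappa u^2}6\,\mathcal R'(u)+O\Big(\frac1{N(1+u)}\Big).
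\]
Since $\mathcal R'(u)=u\mathcal M(u)-1+u^{-2}$, this agrees with \eqref{eq:tail} and proves (i).

(ii) On the box, $e^{-\hat t\cdot(W-x)}=1+O(\eta)$. In the coordinate $Z_{\hat t}$, the box is a convex set centered at zero. Its diameter is $O(\eta)$, and its volume is $(2\delta)^p\det K''(\hat t)^{-1/2}\ge\eta^{Ap}$. On this set the density of $\Psi_{s,\hat t}$ is $(2\pi)^{-p/2}(1+O(N^{-1}))$, because the first correction is odd and the others are $O(N^{-1})$. Apply Theorem~\ref{thm:edge} with $s=3(Ap+1)$, for which $N^{-(s+1)/2}\le\eta^{Ap+1}$, and undo the tilt.
\end{proof}

\subsection{Sharpness and examples}
\begin{proof}[Proof for Theorem~\ref{thm:sharp}]
Here $N=k$ and $k\eta=o(1)$. Write $\psi(Y_j,x)=h(x)+e_jb(x)$, where $e_j=Y_j-\E Y$ and $b(\theta_0)\ne0$. Let $x_0=\theta_0$, $x_{j+1}=x_j+\eta h(x_j)$ and $D_j=\theta_j-x_j$. The Burkholder and Gronwall inequalities give $\E D_j^4\le C\eta^4j^2$. Moreover,
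\[
D_{j+1}=(1+\eta h'(x_j))D_j+\eta b(x_j)e_{j+1}+\eta\big(b(\theta_j)-b(x_j)\big)e_{j+1}+O(\eta D_j^2),
\]
and the third term is a martingale difference. It follows that
\[
D_k=\eta\sum_{j=1}^kc_je_j+\Delta,\qquad c_j=b(\theta_0)+O(k\eta),\qquad(\E\Delta^2)^{1/2}\le C\eta^2k,
\]
with deterministic $c_j$. In particular, $\mathrm{Var}\,\theta_k\asymp\eta^2k$.

At $\xi=2\pi/(\eta b(\theta_0))$, each factor $|\E e^{i\xi\eta c_je_j}|$ is at least $e^{-Ck^2\eta^2}$. Thus
\[
|\E e^{i\xi\theta_k}|\ge e^{-Ck^3\eta^2}-Ck\eta .
\]
For $k\le ck_\eta$ we have $k^3\eta^2\le\max(1,\frac32c^3\log k)$, as one sees by treating $k\le\eta^{-2/3}$ and $k>\eta^{-2/3}$ separately. For small $c$ and large $k_0$, this gives $k\eta\le(k^{-1}\log k)^{1/2}$ and $|\E e^{i\xi\theta_k}|\ge k^{-1/10}$.

The corresponding standardized frequency $u$ has $|u|\asymp\sqrt k$, and $\hat\Psi_{1,0}(u)$ is exponentially small. Put $\mathcal D(x)=\Pb(Z_0\le x)-\Psi_{1,0}((-\infty,x])$. Integration by parts gives
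\[
\int|\mathcal D|\ge\frac{|\E e^{iuZ_0}-\hat\Psi_{1,0}(u)|}{|u|}\ge c'k^{-3/5}.
\]
Changing one $Y_j$ changes $\theta_k$ by $O(\eta)$, so $Z_0$ is uniformly sub-Gaussian by the bounded differences inequality. The region $|x|>\log k$ is therefore negligible in the integral. For large $k_0$ there is a continuity point $x$ with $0<|x|\le\log k$ and $|\mathcal D(x)|\ge2k^{-2/3}$. By Lemma~\ref{lem:S}(b), $\Psi_{s,0}-\Psi_{1,0}$ has total variation $O(1/k)$. This proves the first claim.

Replacing $W$ by $-W$ if necessary, assume $x>0$. Let $\kappa=O(k^{-1/2})$ be the third cumulant of $Z_0$. By Lemma~\ref{lem:S}(b), the cumulant generating function of $Z_0$ has fourth derivative $O(1/k)$ on an interval about zero of length of order $\sqrt k$. Its saddlepoint at $x$ is therefore $x-\kappa x^2/2+O(x^3/k)$, which gives
\[
\hat w=x-\kappa x^2/6+O(x^3/k),\qquad\hat u=x+O(x^3/k).
\]
The expression in braces in \eqref{eq:LR} is thus
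\[
1-\Phi(x)+\frac\kappa6(x^2-1)\phi(x)+O(k^{-1}\log^4k)=\Psi_{1,0}((x,\infty))+O(k^{-1}\log^4k).
\]
This proves the second claim.
\end{proof}

\begin{proof}[Proof for Proposition~\ref{prp:networks}]
(i) Since $h(\theta^*)=0$, we have $V_r(\theta^*)=(-Dh(\theta^*))^rV_0(\theta^*)$. The matrix $Dh(\theta^*)$ is invertible by (A2), so (A3) gives regularity. For a running average, $Dh=-I$ and $V_0$ is constant in $x$. Hence $V_r=V_0$ for all $r$.

(ii) By Cauchy's estimates, each $\det\Gamma_r$ is real-analytic on the connected interior of $\Theta$. It is positive at $\theta^*$, so its zero set is null. Likewise, $\det\Gamma_r(\bar\theta(\cdot))$ is analytic and has a positive limit at infinity, so it has at most countably many zeros. Take the union over $r$.

(iii) The batch statistics $H^{(\ell)}$ of layer $\ell$ depend only on the batch and on the stored statistics of earlier layers. Let $\Theta$ be a product of intervals $[-R_\ell,R_\ell]$ for the means and $[-\epsilon/2,R_\ell]$ for the variances. Choose $R_1,R_2,\dots$ successively, so that $\theta_0$ and all values of $H$ lie in a compact subset of the interior. Then $f_y(x)=\lambda x+\eta H(y,x)\in\Theta$. The map $H$ is jointly analytic near the compact set of inputs and stored statistics. This gives analyticity of the model and (A1).

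The equation $\theta^*=\E H(Y,\theta^*)$ is solved layer by layer, and its solution is interior. The matrix $Dh+I$ is bounded and strictly block lower triangular. Multiply the coordinates of layer $\ell$ by $\rho^\ell$. This multiplies the block $(\ell,j)$ by $\rho^{\ell-j}$. For small $\rho$ the operator norm of $Dh+I$ is then at most $1/2$, which gives (A2).

Finally, the Jacobian of the chosen normalized activations with respect to their own stored means is triangular. Before rescaling, its diagonal entries are $-(\sigma^2+\epsilon)^{-1/2}$, where $\sigma^2$ is the stored variance. Hence $Dg$ has full rank on $\Theta$.
\end{proof}

\end{document}
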